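# FedBrake: Exact Error Floor and Optimal Rate for Gradient and Model Aggregation in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-asynchronous federated learning (SAFL), a server combines stale updates from whichever clients report, either as gradients or as models. For both strategies, the FedQS theorems of Li et al. bound the optimality gap by a geometric term, a heterogeneity floor and a gradient-norm floor. We show that such a bound needs a curvature assumption. We then determine its best possible form when the global loss is $L$-smooth and $\mu$-strongly convex. The gradient-norm floor disappears, and the optimal heterogeneity floor is exactly $\mathcal U=\delta^2/(2\mu)$. Our method, FedBrake, converges to this floor at an accelerated rate under both strategies, for arbitrary participation and aggregation weights. With staleness $\tau$, $E$ local steps and initial gap $\Delta$, its model-aggregation version reaches any gap $\varepsilon>\mathcal U$ in a number of rounds whose leading term is

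$$\frac{\tau+1}{E}\sqrt{\frac L\mu}\left(\frac12\log\frac\Delta\varepsilon+\frac1{\sqrt2}\log\frac{\varepsilon}{\varepsilon-\mathcal U}\right).$$

A lower bound for all deterministic algorithms shows that both constants are optimal.

## 1 Introduction

Semi-asynchronous federated learning avoids waiting for slow devices by updating the global model whenever a buffer of client results is full [1, 2]. These results are stale, and they come from a subset of clients that the server does not choose. The server can add the reported increments to its current model (gradient aggregation) or average the reported models (model aggregation).

Li et al. [1] treat the two strategies together. For their algorithm FedQS, Theorems 4.2 and 4.3 of [1] state bounds of the form

$$\mathbb E[F(w^t)]-F^*\le C\,\mathcal V^t\|w^0-w^*\|^2+O(\delta^2)+O(G_c^2),\tag{1}$$

where $\mathcal V<1$, $\delta$ bounds heterogeneity and $G_c$ bounds the gradients. They regard both floors as inherent to SAFL.

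Finding the best bound of this kind raises three difficulties. 1) **Missing Curvature:** inequality (1) is false under the assumptions of [1]. 2) **Speed versus Floor:** momentum shortens the transient but can amplify client bias, and the accelerated guarantees we know lose at least a constant factor in the floor. 3) **Stale Momentum:** the server mixes states from different stages of a momentum schedule, with weights that may depend on the data.

We address these with FedBrake, which keeps the two aggregation rules and changes the local solver. Clients run two momentum phases and then reduce their momentum to zero. The reduction is controlled by a scalar clock that the server aggregates along with the model. Our potential function is jointly convex in the model, the momentum and the clock, so it survives stale aggregation.

Under both strategies, FedBrake converges at an accelerated rate to exactly $\delta^2/(2\mu)$ (Theorems 4.2 and 4.3). Under model aggregation it matches a new lower bound, including the leading constants (Theorem 4.4). The optimal decay exponent per sequential step is $2\sqrt{\mu/L}$ far from the floor and $\sqrt{2\mu/L}$ near it. To our knowledge, this is new even for sequential optimization with inexact gradients. We also remove the $G_c$ floor for FedQS itself (Theorem 4.5).

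## 2 Background & Motivation

**Limitations of Existing Guarantees.** A heterogeneity floor is unavoidable under arbitrary participation [3]. Asynchronous methods that converge exactly need every client to keep reporting [4, 5]. Without that requirement, a client gradient is a global gradient with an adversarial error of size $\delta$. The closest work therefore concerns inexact gradients.

Let $\kappa=L/\mu$. The usual analysis of gradient descent gives the floor $\delta^2/(2\mu)$ on a time scale of $\kappa$ steps (see [6]). Accelerated methods have time scale $\sqrt\kappa$, but their earlier analyses inflate the floor by $\sqrt\kappa$ [7]. Restarts avoid this inflation [8], and recent work obtains a floor of order $\delta^2/\mu$ while also allowing relative errors [9, 10]. Gürbüzbalaban [11] studies the cumulative gain from errors to suboptimality for momentum methods. These results do not determine the cost of approaching the exact floor. For $\delta=0$, the optimal exponent is attained by triple momentum [12], as shown by the lower bound of Drori and Taylor [13].

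**SAFL Basics.** The objective is $F=\frac1N\sum_iF_i$. In round $t=0,1,\dots$, the server holds a state $W^t$. A *job* $k$ starts from a state $W^{s_k}$, performs local steps on one client and returns an output $O_k$. The buffer $\mathcal S_t$ of round $t$ contains $K$ jobs, with weights $p_k\ge0$ summing to one.

**Aggregation Strategies.** The two rules are

$$W^{t+1}=W^t+\gamma\sum_{k\in\mathcal S_t}p_k(O_k-W^{s_k}),\tag{SGD}$$

$$W^{t+1}=\sum_{k\in\mathcal S_t}p_kO_k.\tag{Avg}$$

In FedQS, the state is the model and $\gamma=1$. A job with learning rate $\eta_k$ and momentum $m_k$ computes

$$w_i=w_{i-1}-\eta_k\sum_{j=1}^im_k^{\,i-j}g_j,\qquad i=1,\dots,E,\tag{2}$$

where $g_j$ is the local gradient at $w_{j-1}$. This is Equation (3) of [1] with an initially empty momentum buffer.

**Key Observation.** Smoothness, bounded gradients and bounded heterogeneity do not imply (1). Take $F_i(w)=F(w)=\cos(\epsilon w)$ with $0<\epsilon\le1$, and start at $w^0=0$. The assumptions of [1] hold with $L=1$, $G_c=\epsilon$ and $\delta=2\epsilon$. No iterate moves, so the gap stays at $2$. The right side of (1) tends to $O(\epsilon^2)$, a contradiction for small $\epsilon$. We therefore assume curvature, but only for the global loss.

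## 3 Design of FedBrake

### 3.1 System overview

Fix $\omega\in(0,1/4]$ and assume $\kappa\ge\omega^{-4}$, enlarging $L$ if necessary. The state $W=(x,z,\sigma)$ consists of a model, an auxiliary point and a clock. Initially,

$$x=z=w^0,\qquad \sigma=\sigma_0:=1/\omega-1.$$

Two switching rounds $0\le T_1\le T_2$ determine the phase of each job. A job starting from $W^s$ *sprints* if $s<T_1$, *glides* if $T_1\le s<T_2$, and *brakes* if $s\ge T_2$.

### 3.2 Local training

Every local step evaluates one local gradient $g$ at the point $y$ below:

$$y=x+\beta(z-x),\qquad x^+=y-\frac\eta\mu g,\qquad z^+=(1-a)z+a\Big(y-\frac g\mu\Big).\tag{3}$$

**Sprint and Glide.** These steps leave $\sigma$ unchanged and use

$$a=\frac{1-\omega}{\sqrt{c\kappa}},\qquad\beta=\frac{2ac}{1+ac},\qquad\eta=\frac{a^2c}{1-a+ac}.\tag{4}$$

Sprinting takes $c=1$, and gliding takes $c=1/(2(1-\omega))$. We denote the resulting parameters by $a_1,\eta_1$ and $a_2,\eta_2$, so

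$$a_1=\frac{1-\omega}{\sqrt\kappa},\qquad a_2=\frac{\sqrt2(1-\omega)^{3/2}}{\sqrt\kappa}.$$

Sprinting is triple momentum [12] with a slightly enlarged smoothness constant. Gliding is a relative of the SC-OGM method of Park, Park and Ryu [14], whose exponent also contains $\sqrt2$.

**Brake.** Set $\eta=\eta_3:=1/(6\kappa)$ and $A=\sigma/(1+\sigma)$. If $A\le3\eta/4$, put $b=0$. Otherwise, let $b>1/2$ solve $\eta b(1+b)=A$. Use

$$a=\eta(1+b),\qquad\beta=\frac{1-a}{1-a+b},\qquad
\sigma^+=\begin{cases}0,&b=0,\\ \sigma-a(1+\sigma)/4,&b>0.\end{cases}\tag{5}$$

Momentum that decreases towards the end of a run also appears in OGM-G [15], where its purpose is to make exact gradients small.

### 3.3 Global aggregation

The server aggregates the whole triple $(x,z,\sigma)$. FedBrake-Avg uses (Avg). FedBrake-SGD uses (SGD) with

$$\gamma=\gamma_\tau:=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}\ge\frac1{\mathrm e(\tau+1)},$$

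where $\tau$ bounds the staleness and $\gamma_0=1$. Any weighting rule is allowed, including the feedback weights of [1].

## 4 Convergence analysis of FedBrake

### 4.1 Assumptions

1. The global loss $F$ is $L$-smooth and $\mu$-strongly convex, and $F(w^0)-F^*\le\Delta$.
2. Every local gradient $g$ evaluated at a point $y$ satisfies $\|g-\nabla F(y)\|\le\delta$. It may be a full local gradient or a minibatch gradient.
3. Every job $k\in\mathcal S_t$ has $\max\{0,t-\tau\}\le s_k\le t$ and performs $E$ local steps.

**Remark 4.1.** Local losses may be nonconvex, and gradients may be unbounded. Participation, delays, weights and errors may depend on the entire run. If the schedule, weights and step parameters are nonrandom, the condition $\mathbb E\|g-\nabla F(y)\|^2\le\delta^2$ gives the same upper bounds in expectation. Indeed, their proofs hold in any real Hilbert space, so they apply to $X\mapsto\mathbb E F(X)$ on square-integrable random vectors.

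### 4.2 Convergence guarantees

Write $\mathcal U=\delta^2/(2\mu)$ and $\nu=E/(\tau+1)$. For $\mathcal U<\varepsilon\le\Delta$, define

$$\mathcal I(\varepsilon)=\frac12\log\frac\Delta\varepsilon+\frac1{\sqrt2}\log\frac\varepsilon{\varepsilon-\mathcal U}.$$

**Theorem 4.2 (Gradient Aggregation).** Under Assumptions 1–3, let $\omega=1/4$, $T\ge\tau$, $T_1=0$ and $T_2=\lfloor(T-\tau)/2\rfloor$. Then FedBrake-SGD satisfies

$$F(x^T)-F^*\le(16\Delta+3\mathcal U)\,\mathcal V^{T_2}+\mathcal U,\qquad
\mathcal V=1-\frac{\min\{1,E/\sqrt\kappa\}}{30(\tau+1)}.$$

**Theorem 4.3 (Model Aggregation).** Under Assumptions 1–3, let $T\ge T_2+\tau+10\nu^{-1}\sqrt\kappa\log(4/\omega)$. Then FedBrake-Avg satisfies

$$F(x^T)-F^*\le\frac{18}{\omega^2}\Big(\Delta\,\mathrm e^{-2a_1\nu T_1}+\mathcal U\Big)\mathrm e^{-a_2\nu(T_2-T_1-\tau)}+\mathcal U.\tag{6}$$

For every $\varepsilon\in(\mathcal U,\Delta]$, suitable switching rounds therefore give a gap of at most $\varepsilon$ within

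$$\frac{(\tau+1)\sqrt\kappa}{E}\left(\frac{\mathcal I(\varepsilon)}{(1-\omega)^{3/2}}+13\log\frac4\omega\right)+2\tau+3\tag{7}$$

rounds.

For the lower bound, a *deterministic SAFL algorithm* may broadcast and output any function of the messages it has received. Each job starts from one broadcast, evaluates $E$ gradients at adaptively chosen points, and returns any message. The algorithm has no other access to the losses.

**Theorem 4.4 (Lower Bound).** Let $\kappa\ge64$, $\Delta>0$ and $\Delta\ge2\mathcal U$. For every deterministic SAFL algorithm and all $K,E,\tau,T$, there is an instance satisfying Assumptions 1–3, with sufficiently many dimensions and clients, on which the output after $T$ rounds has gap greater than $\mathcal U$. If this gap is at most $\varepsilon\le\Delta$, then

$$E\left\lceil\frac T{\tau+1}\right\rceil\ge(\sqrt\kappa-4)\big(\mathcal I(\varepsilon)-3\big).\tag{8}$$

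All sample losses in the instance are $L$-smooth and $\mu$-strongly convex.

**Theorem 4.5 (FedQS without the Gradient Floor).** Under Assumptions 1–3, run (2) with arbitrary $\eta_k\in[\eta_{\min},\eta_{\max}]$ and $m_k\in[0,\bar m]$, where $\eta_{\min}>0$ and $\bar m<1$. Suppose $\phi:=LE\eta_{\max}/(1-\bar m)\le1/4$, and put $q=1-\frac23\mu E\eta_{\min}$. Then FedQS-Avg satisfies

$$F(w^t)-F^*\le q^{t/(\tau+1)}\Delta+\frac{\mathcal U}{(1-2\phi)^2}.$$

If also $\phi\le\gamma_\tau$, FedQS-SGD satisfies this bound with $q^t$ in place of $q^{t/(\tau+1)}$.

The proofs are in Appendix B.

**Remark 4.6.** Let $\Delta\ge2\mathcal U$, let $\kappa$ and $\mathcal I(\varepsilon)$ tend to infinity, and let $\omega\to0$ slowly enough. By (7) and (8), the deterministic minimax number of rounds is

$$(1+o(1))\frac{(\tau+1)\sqrt\kappa}{E}\,\mathcal I(\varepsilon)+O(\tau+1).$$

Gradient aggregation is within a universal factor of optimal when $E\le\sqrt\kappa$ and $\mathcal I(\varepsilon)\ge6$.

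**Remark 4.7.** The optimal floor does not depend on $L$, $E$, $K$, $\tau$, the weights or a gradient bound. Staleness changes only the time needed to approach it.

## 5 Evaluation

Our evaluation is analytical. Table 1 compares guarantees for $\tau=0$ and $E=1$, where the results on inexact gradients apply directly.

*Table 1: Limiting error, and the number of steps needed to reach a target $\varepsilon$ above it.*

| Result | Limiting error | Steps |
|---|---|---|
| Gradient descent, see [6] | $\mathcal U$ | $\kappa\log\frac{\Delta}{\varepsilon-\mathcal U}$ |
| Accelerated method [7] | $O(\sqrt\kappa\,\mathcal U)$ | $O(\sqrt\kappa\log\frac\Delta\varepsilon)$ |
| Accelerated extragradient [9] | $O(\mathcal U)$ | $O(\sqrt\kappa\log\frac\Delta\varepsilon)$ |
| Exact gradients only [12, 13] | $0$ | $\sim\frac{\sqrt\kappa}2\log\frac\Delta\varepsilon$, optimal |
| **Theorems 4.3 and 4.4** | $\mathcal U$, optimal | $\sim\sqrt\kappa\,\mathcal I(\varepsilon)$, optimal |

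Near the floor, the improvement over gradient descent is of order $\sqrt\kappa$, and the two earlier accelerated bounds in the table do not apply. In this regime our lower bound also exceeds the exact-gradient one by a factor of $\sqrt2$.

## 6 Conclusions

For strongly convex SAFL with arbitrary participation, we have determined the exact error floor and the leading term of the deterministic round complexity. Both aggregation strategies approach the floor at an accelerated rate. Heterogeneity also slows the best possible final approach, lowering its exponent from $2/\sqrt\kappa$ to $\sqrt2/\sqrt\kappa$. The sharp constant for gradient aggregation remains open.

## References

[1] Y. Li, J. Gui, Z. Deng, F. Meng, Y. Wu. FedQS: Optimizing gradient and model aggregation for semi-asynchronous federated learning. NeurIPS, 2025. arXiv:2510.07664.

[2] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.

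[3] H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022.

[4] C. Iakovidou, K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. arXiv:2405.10123.

[5] A. Maranjyan, P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.

[6] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[7] A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. arXiv:2102.02921.

[8] A. Jambulapati, J. Li, T. Schramm, K. Tian. Robust regression revisited: Acceleration and improved estimation rates. NeurIPS, 2021.

[9] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

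[10] A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863.

[11] M. Gürbüzbalaban. Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance. arXiv:2309.11481.

[12] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters, 2018.

[13] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

[14] C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. Applied Mathematics & Optimization, 2023.

[15] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. JOTA, 2021.

[16] I. Győri, G. Ladas. *Oscillation Theory of Delay Differential Equations with Applications*. Oxford, 1991.

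[17] H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A Discussion

**Limitations.** We assume strong convexity, which [1] does not. Section 2 shows that some added assumption is necessary. FedBrake transmits two vectors and a scalar, and it needs $L$ and $\mu$. The tuning in (7) also uses $\delta$, $\Delta$ and $\tau$, whereas Theorem 4.2 needs neither $\delta$ nor $\Delta$. The lower bound covers deterministic algorithms and uses clients that do not report within the horizon.

**Full Local Gradients.** For $E>1$, the lower bound uses a different sample at each local step. If clients always return full local gradients, we can prove optimality only within a factor of $\sqrt2$. Normalize $\mu=1$, and take the instance $f$ of Theorem 4.4 with no heterogeneity and initial gap at most $\Delta-\mathcal U$. Add a scalar coordinate $w$, and give every reporting client the loss $f(x)+w^2/2$. Both global losses $f(x)+(w\pm\delta)^2/2$ are consistent with the reports. For one sign, the new coordinate contributes at least $\mathcal U$ to the gap. Thus (8) holds with $\frac12\log\frac{\Delta-\mathcal U}{\varepsilon-\mathcal U}$ in place of $\mathcal I(\varepsilon)$.

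## Appendix B Proof details

After dividing the losses by $\mu$, we may assume $\mu=1$. For the upper bounds, translate so that $w^*=0$ and $F^*=0$. Then $h=F-\frac12\|\cdot\|^2$ is convex and $\ell$-smooth, where $\ell=\kappa-1$. It satisfies $h\ge0=h(0)$, and hence $\|\nabla h\|^2\le2\ell h$.

For $0<\eta<1/\kappa$, define

$$\lambda=\frac1\eta-1,\qquad m=\frac{\kappa\eta^2}{1-\kappa\eta},\qquad H_\eta(x)=\sup_w\Big\{h(x+w)-\frac\lambda2\|w\|^2\Big\}.$$

This is the usual sup-convolution of $h$.

**Lemma B.1 (Envelope).** The function $H=H_\eta$ is convex, is nondecreasing in $\eta$, and satisfies $h\le H\le h/(1-\kappa\eta)$. In particular, $H(0)=0$. For all $x',x'',y$, with $u=\nabla h(y)$,

$$H(x')\le H(x'')+\langle u,x'-x''\rangle+\frac m2\|\lambda(x'-y)+u\|^2.\tag{9}$$

*Proof.* Convexity, monotonicity and $H\ge h$ follow from the definition. Smoothness gives

$$H\le h+\frac{\|\nabla h\|^2}{2(\lambda-\ell)}\le\frac{\lambda}{\lambda-\ell}\,h\le\frac h{1-\kappa\eta}.$$

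Insert the tangent lower bound and the quadratic upper bound for $h$ at $y$ into the supremum. Completing the square gives, for every $x$,

$$0\le H(x)-h(y)-\langle u,x-y\rangle-\frac{\|u\|^2}{2\lambda}\le\frac{\ell\,\|\lambda(x-y)+u\|^2}{2\lambda(\lambda-\ell)}.$$

Use the upper bound at $x'$, the lower bound at $x''$, and $\ell/(\lambda(\lambda-\ell))\le m$. ∎

For a step (3), write $\theta=1-a$, $v=z-x$, $d=x^+-x$, $u=\nabla h(y)$ and $e=g-\nabla F(y)$. Since $g=y+u+e$,

$$G:=\lambda(y-x^+)=x^++u+e,\qquad v^+=\theta(v-d)-aG.\tag{10}$$

Define

$$P_\eta=H_\eta(x)+\tfrac12\|x\|^2+\langle x,v\rangle=H_\eta(x)+\tfrac12\|z\|^2-\tfrac12\|v\|^2.$$

**Lemma B.2 (One step).** Suppose $m<a<1$, and let $\zeta=1-m/(a-m)$. For any $\beta$,

$$P_\eta^+\le\theta P_\eta+a\,\mathcal U+\frac\theta a\Big(\langle v-v^+,d\rangle-\frac\zeta2\|d\|^2\Big).\tag{11}$$

*Proof.* Put $X=x^+$ and $r=X+e$, so $u=G-r$. Apply (9) with $x'=X$ and $x''=\theta x$, and use $H(\theta x)\le\theta H(x)$. This bounds $P_\eta^+-\theta P_\eta-\frac a2\|e\|^2$ by

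$$\begin{aligned}
&\langle G-r,aX+\theta d\rangle+\tfrac m2\|r\|^2+\tfrac12\|X\|^2+\langle X,v^+\rangle\\
&\qquad-\tfrac\theta2\|X-d\|^2-\theta\langle X-d,v\rangle-\tfrac a2\|r-X\|^2.
\end{aligned}$$

By (10), all terms containing $X$ cancel. What remains is

$$\theta\langle G+v,d\rangle-\tfrac\theta2\|d\|^2-\theta\langle r,d\rangle-\tfrac{a-m}2\|r\|^2.$$

The last two terms sum to at most $\theta^2\|d\|^2/(2(a-m))$. Also, $a(G+v)=v-v^+-\theta d$. The expression is therefore at most

$$\frac\theta a\langle v-v^+,d\rangle-\frac\theta{2a}\Big(1-\frac{\theta m}{a-m}\Big)\|d\|^2.$$

Finally, use $\theta\le1$ and $\frac12\|e\|^2\le\mathcal U$. ∎

We record two facts about the parameters (4). First, $a\le\sqrt2\,\omega^2\le\omega$, so $(1-\omega)^2\le\kappa\eta\le1-\omega$. It follows that $m\le(1-\omega)^2/(\omega\kappa)$, and hence

$$\eta\ge\eta_3,\qquad H_\eta\le h/\omega,\qquad m\le\omega(1-\omega)a,\qquad\zeta\ge1-\omega.\tag{12}$$

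Second, $d=\beta v-G/\lambda$ and $\lambda=\theta(1+ac)/(a^2c)$. Thus $\theta(1+ac)d=2ac\theta v-a^2cG$, and (10) gives

$$\theta d=ac\,(v^++\theta v).\tag{13}$$

Let $B=\big(1+\frac{a_2^2}{4(1-a_2)}\big)/(1-\omega)$, so that $1/(1-\omega)\le B\le2$. With $[\,\cdot\,]_+$ denoting the positive part, define

$$\Phi_2=\Big[H_{\eta_2}(x)+\tfrac12\|z\|^2+\tfrac{B-1}2\|z-x\|^2-\mathcal U\Big]_+,$$

$$\Lambda=H_{\eta_3}(x)+\tfrac12\|z\|^2+\frac{\|z-x\|^2}{2\sigma},\qquad\Phi_3=[\Lambda-\mathcal U]_+.$$

At $\sigma=0$, the fraction is $0$ if $z=x$ and $+\infty$ otherwise. It is the perspective of a squared norm, so both potentials are convex in $(x,z,\sigma)$. By (12), $\Phi_3\le\Phi_2$ whenever $\sigma=\sigma_0$. Minimizing $\Lambda$ over $z$ gives $\Lambda\ge h(x)+\|x\|^2/(2(1+\sigma))$. Therefore

$$F(x)\le(1+\sigma)(\mathcal U+\Phi_3).\tag{14}$$

**Lemma B.3 (Glide).** A glide step satisfies $\Phi_2^+\le(1-a_2)\Phi_2$.

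*Proof.* Put $\bar v=v^++\theta v$. By (12), $\zeta c\ge1/2$. By (13), the last term of (11) is then at most

$$c\Big(\langle v-v^+,\bar v\rangle-\frac a{4\theta}\|\bar v\|^2\Big)=\frac B2\big(\theta\|v\|^2-\|v^+\|^2\big)-\frac{ac}4\|v-v^+\|^2.$$

The equality follows by expansion, using $B=2c(1+a^2/(4\theta))$. Hence

$$P_{\eta_2}^++\tfrac B2\|v^+\|^2-\mathcal U\le\theta\big(P_{\eta_2}+\tfrac B2\|v\|^2-\mathcal U\big).$$

Take positive parts. ∎

**Lemma B.4 (Brake).** Let $\alpha=1/(10\sqrt\kappa)$ and $\psi(\sigma)=2\operatorname{arsinh}\sqrt\sigma$. For $0\le\sigma\le\sigma_0$, a brake step satisfies

$$\Phi_3^+\le\Phi_3,\qquad0\le\sigma^+\le(1-\alpha)\sigma,\qquad\psi(\sigma^+)\le[\psi(\sigma)-\alpha]_+.$$

*Proof.* Here $m=\eta/5$, $\zeta=1-1/(4+5b)$, $A\le1-\omega$ and $\Lambda=P_\eta+\|v\|^2/(2A)$. Since $\theta(1-\beta)=b\beta$,

$$v^+=\theta(1-\beta)v-\eta bg=bd.$$

For the first claim we may assume $\Lambda<\infty$, so $v=0$ if $A=0$. Substituting $\langle v,d\rangle/a\le\|v\|^2/(2A)+A\|d\|^2/(2a^2)$ into (11) gives

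$$P_\eta^++\frac\theta{2a}\Big(2b+\zeta-\frac Aa\Big)\|d\|^2\le\theta\Lambda+a\,\mathcal U.\tag{15}$$

If $b=0$, then $v^+=0$, $\sigma^+=0$ and $A/a\le3/4=\zeta$. All three claims follow.

Suppose $b>1/2$. Then $A=ab$, and the left side of (15) equals

$$P_\eta^++\frac{\theta(b+\zeta)}{2Ab}\|v^+\|^2.$$

We show that this is at least $\Lambda^+$. We first check that

$$a+\frac1{4+5b}\le\frac{1-A}4.\tag{16}$$

Since $\eta\le\omega^4/6\le1/1536$ and $\eta b^2\le1$, we have $a\le\eta+\sqrt\eta\le1.1\sqrt\eta<0.03$. If $A\le1/4$, then (16) follows from $0.03+2/13<3/16$. If $A>1/4$, then $1+b\ge1/(2\sqrt\eta)$. The left side of (16) is then at most $1.6\sqrt\eta\le\omega/4\le(1-A)/4$.

Put $c'=\frac34(1-A)$. By (16), $\theta(b+\zeta)=b-A+\theta\zeta\ge b+c'$. Since $b/(b+c')\ge2/5$,

$$0<\frac{Ab}{\theta(b+\zeta)}\le A-\frac{abc'}{b+c'}\le A-0.3\,a(1-A)\le A-\frac{a(1-A)}{4-a}=\frac{\sigma^+}{1+\sigma^+}.$$

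The last equality uses $1+\sigma^+=(1-a/4)(1+\sigma)$. Thus $\sigma^+>0$, and (15) gives $\Lambda^+-\mathcal U\le\theta(\Lambda-\mathcal U)$.

Finally, $a\ge\sqrt{\eta A}$ gives $\sigma-\sigma^+\ge\alpha\sqrt{\sigma(1+\sigma)}$. Both clock bounds follow, because $\psi$ is concave and $\psi'(\sigma)=1/\sqrt{\sigma(1+\sigma)}$. ∎

### B.1 Proof of Theorem 4.2

The constant $\gamma_\tau$ is the classical non-oscillation threshold for delay difference equations [16]. We use it to write gradient aggregation as averaging.

**Lemma B.5 (Mixture).** Under (SGD) with $\gamma=\gamma_\tau$, each $W^t$ is a convex combination of $W^0$ and the outputs aggregated before round $t$.

Given $\bar V_0\ge0$ and numbers $q_k\in[0,1]$, define

$$\bar V_{t+1}=\bar V_t-\gamma\sum_{k\in\mathcal S_t}p_k(1-q_k)\bar V_{s_k}.$$

(a) The sequence $\bar V_t$ is nonnegative and nonincreasing. If $q_k\le q\le1$ throughout $\mathcal S_t$, then $\bar V_{t+1}\le(1-\gamma(1-q))\bar V_t$.

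(b) Let $V$ be convex with $V(W^0)\le\bar V_0$. If $V(O_k)\le q_k\bar V_{s_k}$ for all jobs aggregated before round $t$, then $V(W^t)\le\bar V_t$.

*Proof.* Fix the realized schedule and weights, and treat $W^0$ and the outputs as formal symbols. Their coefficients in $W^t$ sum to one. The coefficient $c_t$ of any one symbol satisfies $c_0\ge0$ and

$$c_{t+1}\ge c_t-\gamma\sum_{k\in\mathcal S_t}p_kc_{s_k}.$$

For $\tau=0$, nonnegativity is immediate. For $\tau\ge1$, we show by induction that $c_{t+1}\ge\frac\tau{\tau+1}c_t\ge0$. The earlier instances give $c_{s_k}\le(1+1/\tau)^\tau c_t$, and $\gamma_\tau(1+1/\tau)^\tau=1/(\tau+1)$ completes the induction.

The sequence $\bar V_t$ obeys (SGD) with outputs $q_k\bar V_{s_k}$. It is therefore the same convex combination of $\bar V_0$ and these outputs. This proves nonnegativity by induction, and it proves (b) by Jensen's inequality. Monotonicity follows from the recursion. Then $\bar V_{s_k}\ge\bar V_t$ gives the rest of (a). ∎

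*Proof of Theorem 4.2.* By Lemmas B.4 and B.5, every clock stays in $[0,\sigma_0]=[0,3]$. Let $q=(1-\alpha)^E$. Then

$$1-q\ge(1-\mathrm e^{-1/10})\min\{1,E/\sqrt\kappa\},$$

so $1-\gamma_\tau(1-q)\le\mathcal V$.

Set $\bar V_0=4\Delta$, which bounds $\Phi_2(W^0)$ by (12). Take $q_k=q$ for glide jobs and $q_k=1$ for brake jobs. Since $a_2\ge\alpha$, Lemmas B.3 and B.5 give $\Phi_2(W^s)\le\bar V_s$ for $s\le T_2$ by induction. Every glide output consequently satisfies

$$\Phi_3(O_k)\le\Phi_2(O_k)\le q\bar V_{s_k}.$$

A second induction, using Lemma B.4 for brake jobs, gives $\Phi_3(W^t)\le\bar V_t$ for all $t$. Thus $\Phi_3(W^T)\le4\Delta\mathcal V^{T_2}$.

Now apply Lemma B.5 to $V(W)=\sigma$, with $q_k=1$ for glide jobs and $q_k=q$ for brake jobs. From round $T_2+\tau$ onward, every buffered job brakes. Hence $\sigma^T\le3\mathcal V^{T-T_2-\tau}\le3\mathcal V^{T_2}$. Substituting both estimates into (14) proves the theorem. ∎

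### B.2 Proof of Theorem 4.3

Let $\chi=1/(1-a_1^2)$ and $S=\big(H_{\eta_1}(\chi x)/\chi+\|z\|^2\big)^{1/2}$. For $\rho\ge0$, define the convex set

$$\mathcal K(\rho)=\{(x,z,\sigma_0):S\le2\delta+\rho,\ \|x\|\le2\delta+2\rho\}.$$

**Lemma B.6 (Sprint).** A sprint step maps $\mathcal K(\rho)$ into $\mathcal K((1-a_1)\rho)$. The initial state lies in $\mathcal K(\rho_0)$, where $\rho_0^2=3\Delta/\omega$. On $\mathcal K(\rho)$, we have $\Phi_2\le(48\,\mathcal U+6\rho^2)/\omega$.

*Proof.* With $c=1$, equations (13) and (3) give

$$x^+-\theta^2x=a(z^++\theta z),\qquad au=\theta z-z^+-ae.\tag{17}$$

Since $\chi=1+1/\lambda$, equation (10) gives $\lambda(\chi x^+-y)+u=-e$. Apply (9) with $x'=\chi x^+$ and $x''=\theta^2\chi x$. Use $H(\theta^2\chi x)\le\theta^2H(\chi x)$, divide by $\chi$, and substitute (17). As $m\le a$, we obtain

$$(S^+)^2\le\theta^2S^2-a\langle e,z^++\theta z\rangle+\tfrac a2\delta^2\le\theta^2S^2+a\delta(S^++\theta S)+\tfrac a2\delta^2.$$

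Either $S^+\le\delta$, or division by $S^++\theta S$ gives $S^+\le\theta S+2a\delta$. In both cases, $S^+\le2\delta+\theta\rho$. By (17),

$$\|x^+\|\le\theta^2(2\delta+2\rho)+a(2\delta+\theta\rho)+a\theta(2\delta+\rho)=2\delta+2\theta\rho.$$

At the initial state, $\|x\|^2=\|z\|^2\le2\Delta$. Smoothness and Young's inequality give

$$h(\chi x)\le h(x)+\frac{\|\nabla h(x)\|^2}{2\ell}+\frac{\ell\|x\|^2}{\lambda^2}\le2h(x)+\|x\|^2\le2\Delta.$$

Thus $S^2\le2\Delta/\omega+2\Delta\le\rho_0^2$.

For the last claim, use $H_{\eta_2}(x)\le h(x)/\omega\le H_{\eta_1}(\chi x)/(\chi\omega)$ and $\|z-x\|\le3(2\delta+\rho)$. These give

$$\Phi_2\le\Big(\frac1\omega+\frac92\Big)(2\delta+\rho)^2\le\frac3\omega(8\delta^2+2\rho^2).\qquad∎$$

*Proof of Theorem 4.3.* We follow the usual induction for delayed contractions, as in [17, Lemma 3.1]. A job entering $W^t$ starts at some $s\in[t-\tau-1,t-1]$, so

$$\nu s+E\ge\nu t.\tag{18}$$

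*Sprint.* Lemma B.6, convexity and (18) give $W^t\in\mathcal K(\rho_0\mathrm e^{-a_1\nu t})$ for $t\le T_1$. Every sprint output entering any $W^t$ lies in the corresponding set as well. Hence $W^{T_1}$ and all sprint outputs entering later states satisfy

$$\Phi_2\le R:=18\omega^{-2}\big(\Delta\,\mathrm e^{-2a_1\nu T_1}+\mathcal U\big).$$

*Glide.* Put $R_t=R\,\mathrm e^{-a_2\nu(t-T_1-\tau)}$. Sprint outputs enter $W^t$ only when $t\le T_1+\tau$, and then $R_t\ge R$. By Lemma B.3 and (18), induction gives $\Phi_2(W^t)\le R_t$ for $T_1\le t\le T_2$. Moreover, every sprint or glide output entering $W^t$, for any $t\ge T_1$, satisfies $\Phi_2\le R_t$.

*Brake.* Sprint and glide outputs have clock $\sigma_0$, so they satisfy $\Phi_3\le\Phi_2$. Lemma B.4 and convexity now give $\Phi_3(W^t)\le R_{T_2}$ for all $t\ge T_2$. We also have

$$\psi(\sigma^t)\le[\psi(\sigma_0)-\alpha\nu(t-T_2-\tau)]_+.$$

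This is trivial for $t\le T_2+\tau$. For later $t$, every entering job brakes. The bound then follows by induction from Lemma B.4 and (18), since $\psi$ is increasing and an average of clocks is at most their maximum.

Since $\psi(\sigma_0)\le\log(4/\omega)$, we have $\sigma^T=0$. Inequality (14) gives (6).

For (7), choose

$$T_1=\Big\lceil\frac{\log(\Delta/\varepsilon)}{2a_1\nu}\Big\rceil,\qquad T_2=T_1+\tau+\Big\lceil\frac1{a_2\nu}\log\frac{36\varepsilon}{\omega^2(\varepsilon-\mathcal U)}\Big\rceil,$$

and take the smallest admissible $T$. The right side of (6) is then at most $\varepsilon$. Adding the three durations and using $a_2^{-1}\log(36/\omega^2)\le3\sqrt\kappa\log(4/\omega)$ gives (7). ∎

### B.3 Proof of Theorem 4.4

We use a smoothed maximum of linear functions, as in [13], and a resisting oracle [18]. The new feature is that the errors hide part of the undiscovered component of the minimizer. Notation in this subsection is local, and $w^0=0$.

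Let $n=E\lceil T/(\tau+1)\rceil$ and $\varrho=1/(\sqrt\kappa-2)\le1/6$. Choose $r_0>\delta$ with $r_0^2/2+r_0(r_0-\delta)=\Delta$. Define recursively

$$d_j=r_j-\delta,\qquad q_j=\varrho\sqrt{\frac{2r_j}{2r_j-\delta}},\qquad r_{j+1}=r_j-q_jd_j,\qquad D_j=r_jd_j.$$

Since $q_j\le\frac32\varrho<1$, the sequence $r_j$ decreases and stays above $\delta$.

Let $v_1,\dots,v_{n+1}$ be orthonormal vectors, to be chosen later. For $1\le j\le n$, put $\xi_j=(r_{j-1}^2-r_j^2)^{1/2}$ and

$$w^*=\sum_{i=1}^n\xi_iv_i+r_nv_{n+1},\qquad t_j=w^*-\sum_{i\le j}\xi_iv_i,\qquad u_j=\frac{d_j}{r_j}t_j-\frac{2D_j}{\xi_j}v_j.$$

Then $\|w^*\|=r_0$ and $\|t_j\|=r_j$. Direct computation gives

$$\langle u_j,w^*\rangle=-D_j,\qquad\|u_j\|^2=d_j^2+\frac{4D_j^2}{\xi_j^2},\qquad\langle u_i,u_j\rangle=-\frac{d_i}{r_i}D_j\quad(i<j).\tag{19}$$

With $\mathcal C=\operatorname{conv}\{0,u_1,\dots,u_n\}$, define

$$h(x)=\max_{u\in\mathcal C}\Big\{\langle u,x-w^*\rangle-\frac{\|u\|^2}{2\ell}\Big\},\qquad F(x)=\tfrac12\|x-w^*\|^2+h(x).$$

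The function $h$ is the conjugate of a $1/\ell$-strongly convex function. It is therefore convex and $\ell$-smooth, and its gradient is the maximizer. Also, $h\ge0=h(w^*)$ and $h(0)\le D_0$. Thus $F^*=0$ and Assumption 1 holds.

**Lemma B.7 (Spacing).** For $1\le k\le n$, we have $D_k-\|u_k\|^2/\ell\ge(1+1/\ell)D_{k+1}$.

*Proof.* Drop the index $k$ from $r,d,q,D$. Since $2r-\delta=2r\varrho^2/q^2$,

$$D-D_{k+1}=qd(2r-\delta-qd)\ge qd(2r-\delta)(1-q)=\frac{2D\varrho^2(1-q)}q.$$

The product $qd=\varrho\sqrt{2(d+\delta)d^2/(2d+\delta)}$ increases with $d$. Hence $\xi_k^2\ge2r\,q_{k-1}d_{k-1}\ge2rqd$. By (19),

$$D_{k+1}+\|u_k\|^2\le2D+\frac{2D}q=\frac{2D(1+q)}q.$$

It remains to check that $\ell\varrho^2(1-q)\ge1+q$. We have $\ell\varrho^2=(1+2\varrho)^2-\varrho^2\ge1+4\varrho$. For $\varrho\le1/6$, we also have $(1+4\varrho)(1-\frac32\varrho)\ge1+\frac32\varrho$. ∎

**Lemma B.8 (One new direction).** Suppose $1\le k\le n$ and $y\perp v_k,\dots,v_{n+1}$. There is an error $e$ with $\|e\|\le\delta$ such that $\nabla F(y)+e$ can be computed from $y$ and $v_1,\dots,v_k$ alone.

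*Proof.* Let $u=\sum_{j\le k}\pi_ju_j$ maximize the expression defining $h(y)$ over $\operatorname{conv}\{u_1,\dots,u_k\}$. Put $\hat y=y-w^*-u/\ell$. Optimality gives $\langle u_j,\hat y\rangle\le\langle u,\hat y\rangle$ for $j\le k$.

For $j\ge k$, we have $u_j\perp y$. By (19) and Lemma B.7,

$$\langle u,\hat y\rangle\ge\langle u_k,\hat y\rangle\ge D_k-\|u_k\|^2/\ell\ge(1+1/\ell)D_{k+1}>0.$$

For $j>k$, (19) gives $\langle u_j,\hat y\rangle\le(1+1/\ell)D_j\le(1+1/\ell)D_{k+1}$. Thus $u$ satisfies the optimality condition on all of $\mathcal C$, and $u=\nabla h(y)$.

Choose $e=\delta\sum_{j\le k}\pi_jt_j/r_j$. Then $\|e\|\le\delta$ and

$$\nabla F(y)+e=y-\sum_{j\le k}\pi_j\Big(\sum_{i\le j}\xi_iv_i+\frac{2D_j}{\xi_j}v_j\Big).$$

The maximization defining $\pi$ involves only fixed scalars and the numbers $\langle y,v_i\rangle$ for $i<k$. ∎

*Proof of Theorem 4.4.* Let every job in round $t$ run on a new client and start from the broadcast of round $\max\{0,t-\tau\}$. Assign *level* $E\lceil s/(\tau+1)\rceil+i$ to the $i$-th query of a job starting in round $s$.

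Before round $s$, the server has received only information from levels at most $E\lceil s/(\tau+1)\rceil$. Each query is therefore determined by answers at lower levels. The output is determined by answers at levels at most $n$.

Process the levels in increasing order. At level $k$, choose $v_k$ orthogonal to the earlier $v_i$ and to every query of level at most $k$. Answer the queries of level $k$ using Lemma B.8. Finally, choose $v_{n+1}$ orthogonal to the earlier $v_i$, all queries and the output $\hat x$. Dimension $KET+n+2$ suffices, and these choices ensure the hypothesis of Lemma B.8 for every query.

Each answer is the exact gradient of a sample loss $F+\langle e,\cdot\rangle$. Give each client its $E$ sample losses, used in order. Add a non-reporting twin with the opposite errors. The client losses then average to $F$, and Assumptions 1–3 hold. Since $\hat x\perp v_{n+1}$,

$$F(\hat x)\ge r_n^2/2>\mathcal U.$$

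To count levels, define the increasing concave function

$$\Theta(r)=\big(1-\tfrac1{\sqrt2}\big)\log r+\tfrac1{\sqrt2}\log(r-\delta).$$

With $x=\delta/r_k\in[0,1]$, concavity of the square root gives

$$d_k\Theta'(r_k)=1-x+x/\sqrt2\le\sqrt{1-x/2}=\varrho/q_k.$$

Since $r_{k+1}\ge(1-q_k)r_k$ and $d_{k+1}=(1-q_k)d_k$, we have $\Theta'(r_{k+1})\le\Theta'(r_k)/(1-q_k)$. Therefore

$$\Theta(r_k)-\Theta(r_{k+1})\le q_kd_k\Theta'(r_{k+1})\le\frac\varrho{1-2\varrho}=\frac1{\sqrt\kappa-4}.$$

The definition of $r_0$ gives $2\Delta/3\le r_0^2\le2\Delta$ and $\Delta/2\le\Delta-\mathcal U\le2r_0d_0$. In particular, $d_0/r_0\ge1/8$. If $F(\hat x)\le\varepsilon$, then $r_n\le\sqrt{2\varepsilon}$, and

$$\frac n{\sqrt\kappa-4}\ge\Theta(r_0)-\Theta(\sqrt{2\varepsilon})\ge\frac12\log\frac\Delta{3\varepsilon}+\frac1{\sqrt2}\log\frac1{8(1-\mathcal U/\varepsilon)}\ge\mathcal I(\varepsilon)-3.\qquad∎$$

### B.4 Proof of Theorem 4.5

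A job (2) starting at $w$ returns $w-\Gamma_k\bar g$. Here $\bar g$ is a convex combination of its gradients, and

$$\Gamma_k=\eta_k\sum_{i=1}^E\sum_{j=1}^im_k^{\,i-j}\in[E\eta_{\min},\phi/L].$$

Let $M=\max_j\|g_j\|$ and $G=\|\nabla F(w)\|$. All local iterates lie within $\Gamma_kM$ of $w$, so $\|g_j-\nabla F(w)\|\le\delta+\phi M$. Hence $M\le(G+\delta)/(1-\phi)$. With $\phi'=\phi/(1-\phi)\le1/3$,

$$\|\bar g-\nabla F(w)\|^2\le\Big(\phi'G+(1-\phi')\frac\delta{1-2\phi}\Big)^2\le\phi'G^2+\frac{(1-\phi')\delta^2}{(1-2\phi)^2}.$$

For any $0<\Gamma\le1/L$, smoothness gives

$$F(w-\Gamma\bar g)\le F(w)-\tfrac\Gamma2\big(G^2-\|\bar g-\nabla F(w)\|^2\big).$$

Strong convexity gives $G^2\ge2F(w)$. The convex function $V=[F-\mathcal U/(1-2\phi)^2]_+$ therefore satisfies

$$V(w-\Gamma\bar g)\le(1-\tfrac23\Gamma)V(w).\tag{20}$$

For model aggregation, take $\Gamma=\Gamma_k$. Convexity gives $V(w^{t+1})\le q\max_{k\in\mathcal S_t}V(w^{s_k})$. Induction yields $V(w^t)\le q^{t/(\tau+1)}\Delta$.

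For gradient aggregation, the FedQS update equals (SGD) with $\gamma=\gamma_\tau$ and the virtual outputs $w^{s_k}-(\Gamma_k/\gamma_\tau)\bar g$. Since $\phi\le\gamma_\tau$, inequality (20) applies to these outputs. Lemma B.5 with $\bar V_0=\Delta$ and $q_k=1-2\Gamma_k/(3\gamma_\tau)$ then gives $V(w^t)\le q^t\Delta$ by induction. ∎
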